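# Sharp rank bounds for normalized tensor train tests of Rényi entropy additivity with p > 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized tensor train (NTT) method of Peng, Zhu, Gao, Wang, and Yuan searches for violations of the additivity of the minimum output Rényi $p$-entropy by restricting the input of $n$ copies of a quantum channel to bond dimension $r$. We study how much this restriction can lose for fixed $p>1$. For each fixed $n\ge2$, we construct channels with arbitrarily large input dimension $d$ and bounded output dimension whose $n$ copies violate additivity by any prescribed amount, although no input of bond dimension at most $c\,d^{\lfloor n/2\rfloor}$ shows any violation. Here $c>0$ is independent of $d$. The bound is optimal up to $c$, since bond dimension $d^{\lfloor n/2\rfloor}$ represents every tensor. We also prove that raising the bond dimension from $r$ to $r'$ lowers the entropy by at most $\frac{p}{p-1}(n-1)\log(r'/r)$. At large ranks this is the only constraint: every bounded monotone curve that starts at zero and obeys it is approximated uniformly by some channel. Finally, for each $r$, some channel of input dimension $O(r)$ violates additivity on two copies but shows no violation at bond dimension $r$ on any number of copies. The constructions are probabilistic.

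## 1. Introduction

Low-rank tensor formats make optimization in exponentially large spaces tractable, provided that good solutions have small rank. Peng, Zhu, Gao, Wang, and Yuan [16] introduced the normalized tensor train (NTT) format for problems posed on the unit sphere. One of their applications is a numerical search for violations of entropy additivity. They ran it with $p=2$ and bond dimension at most $10$ on two families of channels, and found no violation.

This paper asks what such a search can certify. Our results concern the global optimum over NTT tensors, so they apply to every optimization method.

### 1.1. The NTT additivity test

Fix $p\in(1,\infty]$ and let $p'=p/(p-1)$, with $p'=1$ for $p=\infty$. The Rényi entropy of a state is $S_p(\rho)=-p'\log\|\rho\|_p$. Let $\Lambda$ be a channel with input dimension $d$, and let $S_p^{\min}(\Lambda)$ be its minimum output entropy. Let $\mathcal N_{\le r}$ denote the unit-norm tensors of order $n$ whose tensor train (TT) ranks are all at most $r$. The violation visible at bond dimension $r$ is

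$$
\Delta_r(\Lambda,n)=nS_p^{\min}(\Lambda)-\min_{\psi\in\mathcal N_{\le r}}S_p\big(\Lambda^{\otimes n}(\psi\psi^\dagger)\big).
$$

We have $0=\Delta_1\le\Delta_2\le\cdots$. For $r\ge d^{\lfloor n/2\rfloor}$, the value is the true violation $\Delta_\infty$.

We consider three questions. How large must $r$ be before an existing violation becomes visible? What does the observed curve $r\mapsto\Delta_r$ imply about larger ranks? Can more copies compensate for a small rank?

### 1.2. Related work and motivation

Hayden and Winter [11] disproved additivity for every $p>1$ by feeding a Bell state to a random channel and its complex conjugate. Aubrun, Szarek, and Werner [2] recast the argument in Schatten norms, and Hastings [10] settled the von Neumann case. Recent work gives counterexamples for all $p\ge0$ [15] and unbounded von Neumann gaps [19]. The witnesses in these works are Bell states or products of Bell states. Repeating such a witness over many copies only requires a bond dimension independent of the number of copies. This is the situation in which the NTT test is well suited.

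Less is known about the entanglement that a witness must have. Zhen and Wang [20] prove that a violation of von Neumann additivity by a pair of channels always needs Schmidt rank at least three. Fukuda and Nechita [5] study many copies of a random channel and its conjugate. They show that products of Bell states are asymptotically optimal among "well-behaved" inputs chosen independently of the channel. We are not aware of an earlier bond dimension lower bound for witnesses that grows exponentially with the number of copies.

Several of our tools are borrowed.

- The random isometries, their dimensions, and the conjugation trick come from [2, 11]. Direct sums of channels are used as in Fukuda and Wolf [6].
- Partial matchings of Bell states appear in [5]. Proposition 4.3 is a norm estimate with the same combinatorics, uniform over all inputs.
- Bounding one tensor factor at a time follows Collins and Youn [4]. Gaussian decoupling for a random matrix and its conjugate appears in Pisier [18].
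- Testing a large entangled state with a bounded number of product unitaries is an idea of Aharonov et al. [1]. We apply it to the Reed–Solomon states of [12].
- For $n=2$, Theorem 3.1 is essentially an inequality of Johnston and Kribs [14]. The form of Theorem 5.3 is modeled on the GMRES theorem of Greenbaum, Pták, and Strakoš [7].

### 1.3. Contributions

First, we show that the test can require full rank up to a constant factor (Theorem 5.2). For fixed $p>1$, $n\ge2$, and $\Gamma>0$, there are a constant $c>0$ and channels with $d\to\infty$ such that

$$
\Delta_\infty(\Lambda,n)\ge\Gamma\qquad\text{and}\qquad \Delta_r(\Lambda,n)=0\quad\text{for all } r\le c\,d^{\lfloor n/2\rfloor}.
$$

Second, we characterize the convergence curves at large ranks. Every channel satisfies

$$
0\le\Delta_{r'}-\Delta_r\le p'(n-1)\log(r'/r)\qquad(r\le r')
$$

by Theorem 3.1. Conversely, every bounded curve that starts at zero and obeys these inequalities is realized up to any given error, once the rank axis is sufficiently dilated (Theorem 5.3). In particular, the constant $p'(n-1)$ is sharp.

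Third, we show that more copies need not help (Theorem 5.5). Table 1 summarizes the results.

**Table 1.** Limits of the NTT test for fixed $p>1$. Constants may depend on $p$ and the size of the violation, and in the first row on $n$.

| Question | Every channel | Constructed channels |
|---|---|---|
| Rank that reveals a violation on $n$ copies | $d^{\lfloor n/2\rfloor}$ suffices | more than $c\,d^{\lfloor n/2\rfloor}$ is needed |
| Gain from rank $r$ to rank $r'$ | at most $p'(n-1)\log(r'/r)$ | approached at large ranks |
| Rank that reveals a two-copy violation, with any number of copies allowed | $d$ suffices | more than $c\,d$ is needed |

The main mechanism is that a random isometry and its conjugate act, to leading order, as a projection onto a Bell state. A chain of these projections contracts a matrix product operator across the $n$ inputs, with an overhead independent of the local dimension. We choose this operator to select a tensor that is maximally entangled across every balanced cut.

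### 1.4. Organization

Section 2 fixes notation and states the cited results. Section 3 proves the bound valid for all channels. Section 4 builds channels from random isometries, and Section 5 derives the three constructions. Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation for tensor operations

All spaces are complex and finite-dimensional. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_p$ for Schatten norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The Bell state is $\Omega_D=D^{-1/2}\sum_{x=1}^D|x\rangle|x\rangle$.

Every $\psi\in\mathcal N_{\le r}$ in $A_1\otimes\cdots\otimes A_n$ has a left-orthogonal representation [16, §3.1]. That is, there are ranks $r_v\le r$ with $r_0=r_n=1$ and isometries $U_v:\mathbb C^{r_v}\to\mathbb C^{r_{v-1}}\otimes A_v$ such that

$$
L_0=1,\qquad L_v=(L_{v-1}\otimes I)U_v,\qquad \psi=L_n. \tag{2.1}
$$

Suppose that, across some bipartition, a unit vector $\Psi$ has squared Schmidt coefficients at most $\lambda$ and a unit vector $\psi$ has Schmidt rank at most $r$. The Eckart–Young theorem gives

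$$
|\langle\Psi,\psi\rangle|^2\le r\lambda. \tag{2.2}
$$

### 2.2. Notation for quantum channels

For a linear map $V:A\to B\otimes E$, we call $B$ the output and $E$ the environment. We regard $Vx$ as a $\dim B\times\dim E$ matrix. In tensor products of maps, outputs are grouped together, and so are environments. Define

$$
\nu(V)=\max_{\|x\|=1}\|Vx\|_{2p},\qquad \nu_r(V)=\max_{\psi\in\mathcal N_{\le r}}\|V\psi\|_{2p},
$$

where the second definition applies when $A$ is a product of $n$ sites. Both satisfy the triangle inequality. Moreover, $\nu_r\le\nu$ and $\nu(VT)\le\nu(V)\|T\|$.

If $V$ is an isometry, it defines the channel $\Lambda(\rho)=\operatorname{Tr}_E V\rho V^\dagger$, and $\|\Lambda(xx^\dagger)\|_p=\|Vx\|_{2p}^2$. We then write $\nu_r(\Lambda)=\nu_r(V)$, and

$$
\Delta_r(\Lambda,n)=2p'\log\frac{\nu_r(\Lambda^{\otimes n})}{\nu(\Lambda)^n}. \tag{2.3}
$$

**Lemma 2.1 (neutral factors).** *The equality $\nu(W\otimes R)=\nu(R)$ holds for every $R$ in each of the following cases:*

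1. *$W$ is an identity map whose range is assigned entirely to the output, or entirely to the environment;*
2. *$W=|u\rangle|u'\rangle\langle x|$ for unit vectors, with $u$ in the output and $u'$ in the environment.*

*Proof.* Product inputs give "$\ge$". In case 1, the image of $\sum_a|a\rangle\otimes x_a$ is a block column or block row with blocks $M_a=Rx_a$. Its squared $2p$-norm is $\|\sum_aM_a^\dagger M_a\|_p$ or $\|\sum_aM_aM_a^\dagger\|_p$, which is at most $\nu(R)^2\sum_a\|x_a\|^2$. In case 2, the image of a unit vector has the same nonzero singular values as $Ry$ for some $y$ with $\|y\|\le1$. ∎

**Weights and direct sums.** For $w\in(0,1]$, there is a state of dimension $\lceil w^{-2p'}\rceil$ with $p$-norm $w^2$, obtained by mixing a pure state with the maximally mixed state. To *give a channel weight $w$* is to append this state to its output. This multiplies $\nu_r$ by $w$, also inside tensor products. The *idle channel of weight $w$* has a one-dimensional input and outputs this state.

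The direct sum of channels $\Lambda_\tau$, called *branches*, is $\Lambda(\rho)=\bigoplus_\tau\Lambda_\tau(P_\tau\rho P_\tau)$. Here $P_\tau$ projects onto the input space of branch $\tau$.

**Lemma 2.2 (direct sums).** *It holds that $\nu_r(\Lambda^{\otimes n})=\max_{\tau_1,\dots,\tau_n}\nu_r(\Lambda_{\tau_1}\otimes\cdots\otimes\Lambda_{\tau_n})$.*

*Proof.* Inputs supported on one sequence of branches give "$\ge$". For $\psi\in\mathcal N_{\le r}$, the vectors $(P_{\tau_1}\otimes\cdots\otimes P_{\tau_n})\psi$ have TT ranks at most $r$, and their squared norms sum to one. The triangle inequality for $\|\cdot\|_p$ gives "$\le$". ∎

### 2.3. Cited results

Complex Gaussian variables are centered and circularly symmetric. Besides Gaussian concentration and the usual volume bound for nets, we use four results.

**(F1)** [8, Theorem 3.3], in the form of [17, Remark 4.6]. Let $Y_i$ be independent $m\times m$ matrices with i.i.d. complex Gaussian entries of variance $1/m$. Let $c_i\in\mathbb C^{M\times M}$ satisfy $\|\sum c_i^\dagger c_i\|\le1$ and $\|\sum c_ic_i^\dagger\|\le1$. For $0\le\theta\le m/2$,

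$$
\mathbb E\exp\Big(\theta\Big\|\sum_iY_i\otimes c_i\Big\|^2\Big)\le mM\exp(4\theta+4\theta^2/m).
$$

**(F2)** [9, Theorem 7.1]. Consider an $N\times tN$ matrix with i.i.d. complex Gaussian entries of variance $1/N$, where $t<1$ is fixed. As $N\to\infty$, its extreme singular values converge in probability to $1\pm\sqrt t$.

**(F3)** [13, Chapters 3 and 4]. Jointly Gaussian centered variables satisfy Wick's formula

$$
\xi_1\cdots\xi_h=\sum_\pi\ \prod_{\{i,j\}\in\pi}\mathbb E[\xi_i\xi_j]\ \cdot\ {:}\!\prod_{i\text{ unmatched}}\!\xi_i{:}\,,
$$

where $\pi$ ranges over partial matchings and the colons denote the Wick product. The Wick product of independent variables is their ordinary product. Conditional on a jointly Gaussian family, the expectation of a Wick product is the Wick product of the conditional expectations.

**(F4)** Relative property (T) [3, §4.2]. There are a finite set $\Sigma\subset \mathrm{SL}_2(\mathbb Z)\ltimes\mathbb Z^2$ and $\delta>0$ with the following property. If a unitary representation $\varrho$ has no nonzero $\mathbb Z^2$-fixed vector, then $\max_{\sigma\in\Sigma}\|\varrho(\sigma)\xi-\xi\|\ge\delta\|\xi\|$ for every $\xi$.

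## 3. Quasi-optimality of the NTT test

We first bound the improvement that a larger rank can bring.

**Theorem 3.1 (quasi-optimality).** *Let $p\in(1,\infty]$. For every channel $\Lambda$, every $n$, and all integers $1\le r\le r'$,*

$$
0\le\Delta_{r'}(\Lambda,n)-\Delta_r(\Lambda,n)\le p'(n-1)\log(r'/r).
$$

*Proof.* The first inequality follows from $\mathcal N_{\le r}\subseteq\mathcal N_{\le r'}$. For the second, represent $\psi\in\mathcal N_{\le r'}$ as in (2.1), and put $s_v=\min\{r,r_v\}$. Independently for each $v$, let $Z_v$ be $r_v/s_v$ times the projector onto a uniformly random set of $s_v$ coordinates of $\mathbb C^{r_v}$. Then $\mathbb EZ_v=I$, $\mathbb EZ_v^2=(r_v/s_v)I$, and $Z_n=1$.

Define $\tilde L_0=1$ and $\tilde L_v=(\tilde L_{v-1}\otimes I)U_vZ_v$. Since $U_v$ is an isometry, induction gives

$$
\mathbb E\tilde L_v=L_v,\qquad \mathbb E\,\tilde L_v^\dagger\tilde L_v=\Big(\prod_{u\le v}r_u/s_u\Big)I.
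$$

Thus $\tilde\psi=\tilde L_n$ has TT ranks at most $r$, has mean $\psi$, and satisfies $\mathbb E\|\tilde\psi\|^2\le(r'/r)^{n-1}$. If $V$ is an isometry defining $\Lambda^{\otimes n}$, then

$$
\|V\psi\|_{2p}\le\mathbb E\|V\tilde\psi\|_{2p}\le\nu_r(V)\,\mathbb E\|\tilde\psi\|\le\nu_r(V)\,(r'/r)^{(n-1)/2}.
$$

The claim follows from (2.3). ∎

## 4. Channels built from random isometries

Throughout, for integers $k\ge2$ and $m\ge1$, we set

$$
\ell=\lceil k^{1/p}\rceil,\qquad t=\ell/k,\qquad\text{so that}\qquad 1/k\le t\le2k^{-1/p'}.
$$

A *Gaussian map* $G:\mathbb C^{\ell m}\to\mathbb C^k\otimes\mathbb C^m$ has i.i.d. complex Gaussian entries of variance $1/(km)$. Its output is $\mathbb C^k$, and we write $G=\sum_{a=1}^k|a\rangle\otimes G_a$.

We always take $k$ large enough that $t\le1/16$. By (F2), with probability tending to one as $m\to\infty$,

$$
\|G\|\le2\qquad\text{and}\qquad\|(G^\dagger G)^{-1/2}-I\|\le4\sqrt t\le1. \tag{4.1}
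$$

### 4.1. One independent factor

**Lemma 4.1 (slices).** *Let $R:A\to B\otimes E$ satisfy $\nu(R)=1$. For an operator $Z$ on $\mathbb C^k\otimes B$ with $\|Z\|_{2p'}\le1$, put*

$$
H_a=(Z\otimes I_E)(|a\rangle\otimes R),\qquad S_Z=\sum_aG_a\otimes H_a.
$$

*Then $\nu(G\otimes R)=\max_Z\|S_Z\|$, and*

$$
\Big\|\sum_aH_a^\dagger H_a\Big\|\le\ell,\qquad\Big\|\sum_aH_aH_a^\dagger\Big\|\le1. \tag{4.2}
$$

*Proof.* Hölder duality gives $\|M\|_{2p}=\max_Z\|ZM\|_{\mathrm F}$. Up to reordering tensor factors, $S_Z=(Z\otimes I)(G\otimes R)$. This proves the first claim.

For a unit vector $x$,

$$
\sum_a\|H_ax\|^2=\|Z(I_k\otimes Rx)\|_{\mathrm F}^2\le\|I_k\otimes Rx\|_{2p}^2\le k^{1/p}\le\ell.
$$

Finally, the block row $[H_1\ \cdots\ H_k]$ equals $(Z\otimes I_E)(I_k\otimes R)$. Its operator norm is at most $\nu(I_k\otimes R)=1$ by Lemma 2.1. ∎

**Lemma 4.2 (independent factor).** *Let $R:A\to B\otimes E$ be deterministic, and put $M=k\dim A\dim B\dim E$. If $2(k\dim B)^2\log5+\log(mM)\le m/4$, then*

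$$
\mathbb E\,\nu(G\otimes R)\le5\sqrt t\,\nu(R).
$$

*Proof.* Normalize $\nu(R)=1$. Split $G_a=k^{-1/2}\sum_{e=1}^\ell Y_{ae}\otimes\langle e|$ into square blocks distributed as in (F1). Then

$$
t^{-1/2}S_Z=\sum_{a,e}Y_{ae}\otimes c_{ae},\qquad c_{ae}=\ell^{-1/2}\langle e|\otimes H_a.
$$

By (4.2), the $c_{ae}$ satisfy the hypotheses of (F1) after padding with zeros to size $M\times M$.

Let $\mathcal Z$ be a $1/2$-net of the unit ball of $\|\cdot\|_{2p'}$ with at most $5^{2(k\dim B)^2}$ points. Jensen's inequality and (F1) with $\theta=m/4$ give

$$
\mathbb E\max_{Z\in\mathcal Z}t^{-1}\|S_Z\|^2\le5+\frac4m\log(|\mathcal Z|\,mM)\le6.
$$

Since $S_Z$ is linear in $Z$, the maximum of $\|S_Z\|$ over the ball is at most twice the maximum over the net. We conclude from $2\sqrt6<5$. ∎

### 4.2. Projection onto Bell states

Consider maps $V_e:\mathbb C^{\ell m_e}\to\mathbb C^k\otimes\mathbb C^{m_e}$ for $e=1,\dots,N$. A *list* is a sequence $X_1,\dots,X_h$ drawn, with repetition allowed, from the symbols $V_1,\bar V_1,\dots,V_N,\bar V_N$. The bar denotes complex conjugation.

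A *matching* $\pi$ is a set of disjoint pairs of positions, each pair carrying $V_e$ and $\bar V_e$ for some $e$. Let $\mathcal B_\pi$ be the tensor product, over the pairs of $\pi$, of the maps

$$
|\Omega_k\rangle|\Omega_{m_e}\rangle\langle\Omega_{\ell m_e}|.
$$

Here $\Omega_k$ lies in the two outputs and $\Omega_{m_e}$ in the two environments. Hence case 2 of Lemma 2.1 applies to $\mathcal B_\pi$.

**Proposition 4.3 (Bell expansion).** *Fix $p\in(1,\infty]$, $h_0,N,\kappa\ge1$, and $\eta>0$. There are $k$ and $m_0$ with the following property. Whenever $m_0\le\min_e m_e$ and $\max_em_e\le\kappa\min_em_e$, there are isometries $V_1,\dots,V_N$ such that every list of length $1\le h\le h_0$ satisfies*

$$
\nu\Big(t^{-h/4}X_1\otimes\cdots\otimes X_h-\sum_{\pi\ \mathrm{perfect}}\mathcal B_\pi\Big)\le\eta. \tag{4.3}
$$

*Proof.* We write $C$ for constants depending only on $h_0$ and $N$. We first use independent Gaussian maps $G^{(1)},\dots,G^{(N)}$ in place of the isometries.

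*Step 1: Wick expansion.* Direct calculation gives

$$
\mathbb E\,G^{(e)}\otimes\bar G^{(e)}=\sqrt t\;|\Omega_k\rangle|\Omega_{m_e}\rangle\langle\Omega_{\ell m_e}|.
$$

All pairs of factors that are not conjugate have zero mean. Applying (F3) entrywise, we obtain

$$
X_1\otimes\cdots\otimes X_h=\sum_\pi t^{|\pi|/2}\,\mathcal B_\pi\otimes W_{\mathcal I(\pi)}. \tag{4.4}
$$

Here $\mathcal I(\pi)$ is the set of unmatched positions, and $W_{\mathcal I}$ is the entrywise Wick product of the factors $X_i$ with $i\in\mathcal I$.

*Step 2: decoupling.* Let $s=|\mathcal I|\ge1$. Realize $G^{(e)}=s^{-1/2}\sum_{i\in\mathcal I}G^{(e,i)}$ with independent Gaussian maps $G^{(e,i)}$. If $X_i$ is $G^{(e)}$ or its conjugate, let $X_i'$ be $G^{(e,i)}$ or its conjugate, respectively.

The $X_i'$ are independent. Conditional on $G^{(1)},\dots,G^{(N)}$, the mean of $X_i'$ is $s^{-1/2}X_i$. Hence (F3) gives

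$$
W_{\mathcal I}=s^{s/2}\,\mathbb E\Big[\bigotimes_{i\in\mathcal I}X_i'\;\Big|\;G^{(1)},\dots,G^{(N)}\Big].
$$

Apply Jensen's inequality, and then Lemma 4.2 to one factor at a time, conditionally on the remaining factors. This yields

$$
\mathbb E\,\nu(W_{\mathcal I})\le s^{s/2}(5\sqrt t)^s.
$$

The dimension condition of Lemma 4.2 holds for fixed $k$ and large $m_0$. Indeed, $\dim B\le k^{h_0}$, and the other dimensions are polynomial in $\min_e m_e$.

*Step 3: size of the remainder.* By Lemma 2.1, a term of (4.4) with $s\ge1$ unmatched positions has expected $\nu$-norm at most

$$
C\,t^{(h-s)/4}\,t^{s/2}\le C\,t^{h/4}\,t^{1/4}.
$$

A perfect matching contributes $t^{h/4}\mathcal B_\pi$. There are at most $C$ lists and matchings. By Markov's inequality, with probability at least $1/2$, the left side of (4.3) is at most $Ct^{1/4}$ for all Gaussian lists simultaneously. For large $m_0$, we can choose a realization that also satisfies (4.1) for every $e$.

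*Step 4: normalization.* Put $V_e=G^{(e)}(G^{(e)\dagger}G^{(e)})^{-1/2}$. This multiplies the tensor product of each list on the right by an operator $T$ with $\|T-I\|\le C\sqrt t$. Since $\nu(\mathcal B_\pi)=1$, the left side of (4.3) remains at most $Ct^{1/4}$. We choose $k$ so large that this is at most $\eta$, and then choose $m_0$. ∎

### 4.3. Encoding an operator with tensor product structure

Let $n\ge2$. An *average of $\chi$ product unitaries* on $(\mathbb C^Q)^{\otimes n}$ is an operator

$$
O=\frac1\chi\sum_{a=1}^\chi K_{a,1}\otimes\cdots\otimes K_{a,n},\qquad K_{a,v}\text{ unitary}.
$$

Give party $v$ the space $\mathbb C^Q$, a left register $\mathbb C^D$ if $v>1$, and a right register $\mathbb C^D$ if $v<n$. Let $h_v\in\{1,2\}$ be its number of registers. Let $\Omega_D^{\rm ch}$ be the product of the $n-1$ Bell states that join the right register of $v$ to the left register of $v+1$. Define

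$$
F_r(O,D)=\max_\psi\big\|(O\otimes\langle\Omega_D^{\rm ch}|)\psi\big\|^2,
$$

where $\psi$ ranges over the unit vectors that have TT ranks at most $r$ for at least one ordering of the parties.

**Proposition 4.4 (encoding).** *Fix $p\in(1,\infty]$, $n\ge2$, $\chi\ge1$, numbers $\gamma_1,\dots,\gamma_J,\kappa\ge1$, and $\epsilon\in(0,1/2]$. There are integers $\ell,b,D_0$ with the following property. Let $Q$ be arbitrary, and let $O$ be an average of $\chi$ product unitaries. Let $D_1,\dots,D_J\ge D_0$ be multiples of $\ell$ with $\max_j D_j\le\kappa\min_j D_j$.*

*Then there is a channel $\Lambda$ with output dimension at most $b$ and input dimension between $Q$ and $1+nQ\sum_jD_j^2$ such that, for all $r\in\mathbb N\cup\{\infty\}$,*

$$
\Delta_r(\Lambda,n)=p'\log\max\{1,\mu_r\},\qquad\text{where}\quad\Big|\mu_r-\max_j\gamma_jF_r(O,D_j)\Big|\le\epsilon.
$$

*Proof.* Put

$$
\beta_j=(\gamma_j\chi^{2n-3})^{1/(2n)},\qquad\beta=\max_j\beta_j,\qquad\eta=\epsilon/(3\beta^{2n}).
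$$

Apply Proposition 4.3 with $h_0=2n$ and $N=J(n-1)$, and set $D_0=\ell m_0$. We obtain isometries $V_{j,v}$ with input $\mathbb C^\chi\otimes\mathbb C^{D_j}$, for $1\le j\le J$ and $1\le v<n$. Put $w_0=\sqrt t/\beta$.

*Construction.* The channel $\Lambda$ is the direct sum of the idle channel of weight $w_0$ and branches $(j,v)$, for $1\le j\le J$ and $1\le v\le n$. The input of branch $(j,v)$ is the space of party $v$ with $D=D_j$. The branch acts in three steps.

1. It applies the isometry $x\otimes y\mapsto\chi^{-1/2}\sum_aK_{a,v}x\otimes|a\rangle^{\otimes h_v}\otimes y$, where $x\in\mathbb C^Q$. One copy of $|a\rangle$ is attached to each register.
2. It sends $\mathbb C^Q$ to the environment. It applies $\bar V_{j,v-1}$ to the enlarged left register and $V_{j,v}$ to the enlarged right register, when present.
3. It is given the weight $w_0\beta_jt^{-h_v/4}$, which lies in $[w_0,1]$.

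The dimension bounds follow. In particular, the output dimension is bounded independently of $Q$ and the $D_j$.

*Reduction to matchings.* Consider a sequence $\tau$ of at most $n$ branches, not all idle, and let $\Lambda_\tau$ be their tensor product. Let $X_1,\dots,X_h$ be the list of isometries used in step 2. Let $\iota_\tau$ be the product of the isometries in step 1, and let $\beta_\tau\le\beta^{|\tau|}$ be the product of the $\beta_j$ over the non-idle branches. Then

$$
\nu_r(\Lambda_\tau)=w_0^{|\tau|}\beta_\tau\;\nu_r\big((t^{-h/4}X_1\otimes\cdots\otimes X_h\otimes I)\,\iota_\tau\big), \tag{4.5}
$$

where $I$ sends the spaces $\mathbb C^Q$ to the environment. By (4.3) and Lemma 2.1, replacing $t^{-h/4}X_1\otimes\cdots\otimes X_h$ by $\sum_{\pi\text{ perfect}}\mathcal B_\pi$ changes the last factor in (4.5) by at most $\eta$.

A perfect matching exists exactly when, for all $j$ and $v<n$, the branches $(j,v)$ and $(j,v+1)$ occur equally often. A single non-idle branch therefore has no perfect matching, and its $\nu$-norm is at most $w_0\beta\eta\le w_0$. By Lemma 2.2, $\nu(\Lambda)=w_0$.

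*Sequences of length $n$.* If there is no perfect matching, then $w_0^{-2n}\nu_r(\Lambda_\tau)^2\le\beta^{2n}\eta^2\le\epsilon$.

Otherwise, $\tau$ is an ordering of $(j,1),\dots,(j,n)$ for a single $j$, and the perfect matching $\pi$ is unique. Since $\Omega_{\chi D_j}=\Omega_\chi\otimes\Omega_{D_j}$, the map $\mathcal B_\pi$ forces all $n$ indices $a$ from step 1 to agree. Thus $(\mathcal B_\pi\otimes I)\iota_\tau\psi$ is a fixed unit vector in the output, tensored with a fixed unit vector in the environment and with

$$
\chi^{-n/2}\,\chi^{-(n-1)/2}\,\chi\;(O\otimes\langle\Omega_{D_j}^{\rm ch}|)\psi.
$$

The last vector also lies in the environment. The resulting matrix has rank at most one, so its $2p$-norm is

$$
\chi^{3/2-n}\big\|(O\otimes\langle\Omega_{D_j}^{\rm ch}|)\psi\big\|\le1.
$$

Note that $\beta_j^{2n}\chi^{3-2n}=\gamma_j$. Squaring (4.5) and maximizing over orderings therefore shows that $\max_\tau w_0^{-2n}\nu_r(\Lambda_\tau)^2$, for this $j$, is within $3\eta\beta^{2n}=\epsilon$ of $\gamma_jF_r(O,D_j)$.

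Let $\mu_r$ be the maximum of $w_0^{-2n}\nu_r(\Lambda_\tau)^2$ over all sequences of length $n$ that are not entirely idle. The entirely idle sequence gives the value $1$. Lemma 2.2 and (2.3) complete the proof. ∎

## 5. Lower bounds for the NTT test

### 5.1. Violations that need full bond dimension

The overhead in Proposition 4.4 depends on $\chi$ but not on $Q$. We therefore seek a highly entangled tensor that a bounded number of product unitaries can single out.

**Lemma 5.1 (target tensor).** *Fix $n\ge2$ and $\eta>0$, and put $s=\lfloor n/2\rfloor$. There is $\chi$ such that, for every prime $q\ge n$ and $Q=q^2$, there are a unit vector $\Psi\in(\mathbb C^Q)^{\otimes n}$ and an average $O$ of $\chi$ product unitaries with these properties:*

1. *across every bipartition into $s$ and $n-s$ parties, all nonzero squared Schmidt coefficients of $\Psi$ equal $Q^{-s}$;*
2. *$O\Psi=\Psi$ and $\|O-\Psi\Psi^\dagger\|\le\eta$.*

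*Proof.* Let $\mathcal C\subset\mathbb F_q^n$ consist of the evaluations of polynomials of degree less than $s$ at $n$ distinct points. Index the basis of $\mathbb C^Q$ by $\mathbb F_q^2$. Let $\mathcal C^2$ be the set of $x=(x_1,\dots,x_n)\in(\mathbb F_q^2)^n$ both of whose coordinate rows lie in $\mathcal C$. Put

$$
\Psi=Q^{-s/2}\sum_{x\in\mathcal C^2}|x\rangle.
$$

Any $s$ entries determine $x\in\mathcal C^2$. Since $n-s\ge s$, this sum is a Schmidt decomposition across each of the stated bipartitions. This proves property 1.

For $g\in\mathrm{SL}_2(\mathbb Z)$ and $y\in\mathbb Z^2$, define product unitaries by

$$
\begin{aligned}
\hat g\,|x\rangle&=|gx_1,\dots,gx_n\rangle,\\
X_{u,y}|x\rangle&=|x_1+u_1y,\dots,x_n+u_ny\rangle&&(u\in\mathcal C),\\
Z_{u,y}|x\rangle&=\exp\Big(\tfrac{2\pi\mathrm i}q\sum_vu_v\det(y,x_v)\Big)|x\rangle&&(u\in\mathcal C^\perp).
\end{aligned}
$$

All of them fix $\Psi$. They satisfy $\hat gX_{u,y}\hat g^{-1}=X_{u,gy}$ and $\hat gZ_{u,y}\hat g^{-1}=Z_{u,gy}$. Letting $u$ run through a basis of $\mathcal C$ and a basis of $\mathcal C^\perp$, we obtain $n$ representations $\varrho_1,\dots,\varrho_n$ of $\mathrm{SL}_2(\mathbb Z)\ltimes\mathbb Z^2$ by product unitaries.

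Let $\Pi_i$ project onto the $\mathbb Z^2$-fixed vectors of $\varrho_i$. The operators $X_{u,y}$ and $Z_{u',y'}$ all commute, because $u\cdot u'=0$. Hence the $\Pi_i$ commute. A vector fixed by all the $Z$ operators is supported on $\mathcal C^2$. If it is also fixed by all the $X$ operators, it is constant there. Thus $\Pi_1\cdots\Pi_n=\Psi\Psi^\dagger$.

It follows that every unit vector $\xi\perp\Psi$ satisfies $\|(I-\Pi_i)\xi\|^2\ge1/n$ for some $i$. Since $\mathbb Z^2$ is a normal subgroup, $\Pi_i$ commutes with $\varrho_i$. Applying (F4) on the range of $I-\Pi_i$, we find $\sigma\in\Sigma$ with $\|\varrho_i(\sigma)\xi-\xi\|^2\ge\delta^2/n$.

Now define

$$
O_1=\frac1{4n|\Sigma|}\sum_{i=1}^n\sum_{\sigma\in\Sigma}\big(2I+\varrho_i(\sigma)+\varrho_i(\sigma)^\dagger\big).
$$

This is a positive semidefinite average of $4n|\Sigma|$ product unitaries, and it fixes $\Psi$. For unit $\xi\perp\Psi$,

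$$
\langle\xi,O_1\xi\rangle=1-\frac1{4n|\Sigma|}\sum_{i,\sigma}\|\varrho_i(\sigma)\xi-\xi\|^2\le1-\frac{\delta^2}{4n^2|\Sigma|}.
$$

A power $O=O_1^N$, with $N$ depending only on $n$ and $\eta$, has property 2. It is an average of $\chi=(4n|\Sigma|)^N$ product unitaries. ∎

**Theorem 5.2 (full bond dimension).** *Fix $p\in(1,\infty]$, $n\ge2$, and $\Gamma>0$. There are constants $c>0$ and $b$ such that, for infinitely many $d$, some channel $\Lambda$ with input dimension $d$ and output dimension at most $b$ satisfies*

$$
\Delta_\infty(\Lambda,n)\ge\Gamma\qquad\text{and}\qquad\Delta_r(\Lambda,n)=0\quad\text{for all }r\le c\,d^{\lfloor n/2\rfloor}.
$$

*Proof.* Put $\gamma=e^{\Gamma/p'}+1$, $\eta=1/(4\sqrt\gamma)$, and $s=\lfloor n/2\rfloor$. Take $\chi$, $\Psi$, and $O$ from Lemma 5.1. Apply Proposition 4.4 with $J=\kappa=1$, $\gamma_1=\gamma$, and $\epsilon=1/2$. We fix one admissible register dimension $D$, independent of the prime $q$. The input dimension then satisfies $Q\le d\le2nD^2Q$.

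The vector $\Psi\otimes\Omega_D^{\rm ch}$ shows that $F_\infty(O,D)=1$. Hence $\mu_\infty\ge\gamma-1/2$, and $\Delta_\infty\ge\Gamma$.

Now order the parties arbitrarily and cut after the first $s$. Across this cut, the squared Schmidt coefficients of $\Psi\otimes\Omega_D^{\rm ch}$ are at most $Q^{-s}$. By (2.2) and Lemma 5.1,

$$
F_r(O,D)\le\big(\sqrt{r/Q^s}+\eta\big)^2.
$$

For $r\le\eta^2Q^s$, we obtain $\mu_r\le4\eta^2\gamma+1/2=3/4$, and so $\Delta_r=0$. The theorem follows with $c=\eta^2(2nD^2)^{-s}$. ∎

An isometric core with $r_v$ columns has at least $r_v^2$ entries. For even $n$, every witness for these channels therefore has a core with at least $c^2d^n$ entries, a constant fraction of the size of the full tensor.

### 5.2. Convergence curves

A search that increases the rank observes the curve $r\mapsto\Delta_r$. The next theorem is a converse to Theorem 3.1 at large ranks.

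**Theorem 5.3 (prescribed curve).** *Fix $p\in(1,\infty]$ and $n\ge2$. Let $\phi:(0,\infty)\to[0,\infty)$ be bounded, with $\phi(x)\to0$ as $x\to0$ and*

$$
0\le\phi(y)-\phi(x)\le p'(n-1)\log(y/x)\qquad(x\le y). \tag{5.1}
$$

*For every $\epsilon>0$ there is $b$ such that, for all sufficiently large $L$, some channel $\Lambda$ with output dimension at most $b$ satisfies*

$$
|\Delta_r(\Lambda,n)-\phi(r/L)|\le\epsilon\qquad\text{for all }r\ge1.
$$

*Proof.* We use Proposition 4.4 with $Q=\chi=1$ and $O=1$.

*Step 1: overlap with a Bell chain.* We claim that

$$
\min\{1,r/D\}^{n-1}\le F_r(1,D)\le\max\big\{\min\{1,r/D\}^{n-1},\,1/D\big\}. \tag{5.2}
$$

For $r\ge D$ we have $F_r=1$, so let $r<D$. A chain of Bell states $\Omega_r$ gives the lower bound.

For the upper bound, first take the natural ordering and the representation (2.1). For $v<n$, let $M_v:\mathbb C^{r_v}\to\mathbb C^D$ be $L_v$ contracted with the first $v-1$ Bell states. Let $M_n=\langle\Omega_D^{\rm ch},\psi\rangle$. Then $\|M_1\|=1$ and

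$$
M_{v+1}=(f_v\otimes I)U_{v+1},\qquad f_v=\langle\Omega_D|(M_v\otimes I_D).
$$

The functional $f_v$ has norm $\|M_v\|_{\mathrm F}/\sqrt D\le\sqrt{r/D}\,\|M_v\|$. Hence $|M_n|^2\le(r/D)^{n-1}$. The reversed ordering is symmetric.

In any other ordering, some Bell pair joins nonadjacent sites. The $n-1$ pairs then cross the $n-1$ cuts at least $n$ times in total, so some cut is crossed twice. By (2.2), the squared overlap is at most $r/D^2<1/D$. This proves (5.2).

*Step 2: approximation of $\phi$.* The function $\phi$ is continuous and bounded. Choose $x_1<\cdots<x_J$ such that $\phi(x_1)$, all increments $\phi(x_{j+1})-\phi(x_j)$, and $\sup\phi-\phi(x_J)$ are at most $\epsilon/3$. Put $\gamma_j=e^{\phi(x_j)/p'}$ and

$$
\tilde\phi(x)=p'\log\max\Big\{1,\ \max_j\gamma_j\min\{1,x/x_j\}^{n-1}\Big\}.
$$

Condition (5.1) gives $\tilde\phi\le\phi$. Using the largest $x_j\le x$, or the term $1$ if there is none, gives $\tilde\phi(x)\ge\phi(x)-\epsilon/3$.

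*Step 3: the channel.* Apply Proposition 4.4 with these $\gamma_j$, with $\kappa=2x_J/x_1$, and with tolerance $\min\{1/2,\epsilon/(3p')\}$. For large $L$, the dimensions $D_j=\ell\lceil x_jL/\ell\rceil$ are admissible. By (5.2),

$$
\sup_r\Big|F_r(1,D_j)-\min\{1,r/(x_jL)\}^{n-1}\Big|\to0\qquad(L\to\infty).
$$

The function $\log\max\{1,\cdot\}$ is $1$-Lipschitz. Therefore $|\Delta_r-\tilde\phi(r/L)|\le2\epsilon/3$ for all $r$ once $L$ is large. ∎

The choice $\phi(x)=p'(n-1)\min\{\max\{\log x,0\},1\}$ shows that the constant in Theorem 3.1 cannot be reduced for any $p>1$ and $n\ge2$.

### 5.3. An arbitrary number of copies

The preceding channels depend on $n$. To handle all $n$ with one channel, we need a version of Lemma 4.2 that holds for all $R$ of moderate input dimension at once. A net over the coefficient matrices, as in [17, Lemma 0.1], reaches dimension of order $\sqrt m$. A dyadic decomposition reaches order $m$, at the cost of a factor $\log k$.

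**Lemma 5.4 (uniform bound).** *There is an absolute constant $C$ with the following property. For every $k$ with $t\le1/16$ and all sufficiently large $m$, some isometry $V:\mathbb C^{\ell m}\to\mathbb C^k\otimes\mathbb C^m$ satisfies*

$$
\nu(V\otimes R)\le C\sqrt t\,(\log k)\,\nu(R)
$$

*for every linear map $R$ of input dimension at most $m/k$.*

*Proof.* Put $D=\ell m$, and let $G$ be a Gaussian map.

*Step 1: compressions of $G$.* With probability tending to one, for all $s,s'\ge1$ and all contractions $P\in\mathbb C^{s'\times m}$ and $T\in\mathbb C^{D\times s}$,

$$
\|(I_k\otimes P)GT\|_{\mathrm F}\le5\big(\sqrt{ss'/m}+\sqrt{st}+\sqrt{s'/k}\big). \tag{5.3}
$$

Indeed, for fixed $P$ and $T$, the variable $\sqrt{km}\,\|(I_k\otimes P)GT\|_{\mathrm F}$ is a $1$-Lipschitz function of a standard complex Gaussian vector. Its mean is at most $\sqrt{kss'}$. It exceeds its mean by $u$ with probability at most $e^{-u^2}$.

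Take $u^2=6(ms'+Ds)$ and $1/4$-nets of contractions in the operator norm, with at most $9^{2(ms'+Ds)}$ pairs. The union bound fails with probability at most $e^{-(ms'+Ds)}$, and the sum of these bounds over $s,s'$ tends to zero. Passing from the nets to all contractions costs a factor two, which gives (5.3). We fix $G$ satisfying (4.1) and (5.3).

*Step 2: dyadic blocks.* Let $\nu(R)=1$, and take $H_a$ and $S_Z$ from Lemma 4.1. We bound $\langle\varphi,S_Z\psi\rangle$ for unit vectors $\varphi$ and $\psi$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the Schmidt coefficients of $\psi$ between $\mathbb C^D$ and the input of $R$. For $i\ge0$, let $\psi_i$ collect the Schmidt terms with indices in $[2^i,2^{i+1})$, and put $\alpha_i=2^{i/2}\sigma_{2^i}$. Monotonicity of the coefficients gives $\sum_i\alpha_i^2\le2$. Only indices with $2^i\le m/k$ occur. Decompose $\varphi$ in the same way, between $\mathbb C^m$ and the remaining factor, into blocks $\varphi_j$ with coefficients $\alpha_j'$.

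With $s=2^i$ and $s'=2^j$, there are contractions $T,T',P,P'$ such that

$$
\psi_i=\alpha_i(T\otimes T')\Omega_s,\qquad\varphi_j^\dagger=\alpha_j'\langle\Omega_{s'}|(P\otimes P').
$$

By (4.2), $\sum_a\|P'H_aT'\|_{\mathrm F}^2\le\min\{\ell s,s'\}$. The Cauchy–Schwarz inequality gives $|\langle\varphi_j,S_Z\psi_i\rangle|\le\alpha_i\alpha_j'M_{ij}$, where

$$
M_{ij}=\frac{\|(I_k\otimes P)GT\|_{\mathrm F}\,\min\{\sqrt{\ell s},\sqrt{s'}\}}{\sqrt{ss'}}.
$$

*Step 3: summation.* By (5.3) and $s\le m/k$,

$$
M_{ij}\le5\big(\sqrt{\ell s/m}+\sqrt t+\sqrt{\ell/k}\big)\le15\sqrt t.
$$

Since $\|G\|\le2$, the Frobenius norm in $M_{ij}$ is also at most $2\min\{\sqrt s,\sqrt{ks'}\}$. Hence $M_{ij}\le2\sqrt k\,2^{-|i-j|/2}$. As $t\ge1/k$, the two bounds combine to

$$
M_{ij}\le\sqrt t\,\min\{15,\ 2k\,2^{-|i-j|/2}\}.
$$

All row and column sums of $(M_{ij})$ are therefore $O(\sqrt t\log k)$. The Schur test gives $\|S_Z\|=O(\sqrt t\log k)$ with an absolute constant. Replacing $G$ by $V=G(G^\dagger G)^{-1/2}$ costs at most a factor two, by (4.1). ∎

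**Theorem 5.5 (all numbers of copies).** *Fix $p\in(1,\infty]$ and $\Gamma>0$. There are constants $K$ and $b$ such that, for every $r\ge1$, some channel $\Lambda$ with input dimension at most $Kr$ and output dimension at most $b$ satisfies*

$$
\Delta_\infty(\Lambda,2)\ge\Gamma\qquad\text{and}\qquad\Delta_r(\Lambda,n)=0\quad\text{for every }n\ge1.
$$

*Proof.* Put $\theta=C\sqrt t\log k$, with $C$ from Lemma 5.4. Since $t\le2k^{-1/p'}$, we can fix $k$ so large that

$$
t\le1/16,\qquad\theta\le1,\qquad2p'\log(\sqrt t/\theta^2)\ge\Gamma.
$$

Take $m=km_1r$, with a constant $m_1$ large enough for Lemma 5.4, and let $V$ be the resulting isometry. By conjugation, $\bar V$ satisfies the same bound.

Let $\Lambda$ be the direct sum of the channels defined by $V$ and $\bar V$ and the idle channel of weight $\theta$. Its input dimension is $1+2\ell m=O(r)$, and its output dimension is independent of $r$.

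Consider any sequence of branches, with defining isometries $X_1,\dots,X_n$, and an input $\psi\in\mathcal N_{\le r}$ represented as in (2.1). The maps

$$
R_v=(X_1\otimes\cdots\otimes X_v)L_v=(R_{v-1}\otimes X_v)U_v
$$

have input dimension at most $r\le m/k$. Hence $\nu(R_v)\le\theta\,\nu(R_{v-1})$. This follows from Lemma 5.4 for the branches $V$ and $\bar V$, and from multiplicativity of Schatten norms for the idle branch.

Thus $\nu(R_n)\le\theta^n$, and the entirely idle sequence attains equality. By Lemma 2.2, $\nu_r(\Lambda^{\otimes n})=\theta^n$ for every $n$. In particular, $\nu(\Lambda)=\theta$, and $\Delta_r(\Lambda,n)=0$.

Finally, the calculation of Hayden and Winter [11] gives

$$
\langle\Omega_k|\langle\Omega_m|(V\otimes\bar V)|\Omega_{\ell m}\rangle=\frac{\operatorname{Tr}VV^\dagger}{\sqrt{km\cdot\ell m}}=\sqrt t.
$$

The matrix $(V\otimes\bar V)\Omega_{\ell m}$ therefore has a singular value at least $\sqrt t$. Hence $\nu(\Lambda^{\otimes2})\ge\sqrt t$, and (2.3) yields $\Delta_\infty(\Lambda,2)\ge\Gamma$. ∎

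The linear dependence on $r$ is optimal. If the input dimension is at most $r$, then $\mathcal N_{\le r}$ contains every two-copy input.

## 6. Conclusion

For every fixed $p>1$ and $n\ge2$, the NTT additivity test can miss an arbitrarily large violation until the bond dimension is within a constant factor of the maximum. At large ranks, its convergence curve is constrained only by monotonicity and one sharp logarithmic inequality. A rank proportional to the input dimension can also fail on every number of copies. These are worst-case statements, and they do not contradict the experiments of [16] on particular channels.

Our channels are not explicit, and their dimensions are large. In Theorem 5.2, the channel and the constant $c$ depend on $n$, so the result does not cover a fixed input dimension with $n\to\infty$. That regime remains open here, as do the orders $p\le1$ and the exact set of convergence curves at small ranks.

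## References

[1] D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani, *Local tests of global entanglement and a counterexample to the generalized area law*, FOCS 2014.

[2] G. Aubrun, S. Szarek, and E. Werner, *Nonadditivity of Rényi entropy and Dvoretzky's theorem*, J. Math. Phys., 51 (2010).

[3] B. Bekka, P. de la Harpe, and A. Valette, *Kazhdan's Property (T)*, Cambridge University Press, 2008.

[4] B. Collins and S.-G. Youn, *Additivity violation of the regularized minimum output entropy*, Doc. Math., 27 (2022).

[5] M. Fukuda and I. Nechita, *Asymptotically well-behaved input states do not violate additivity for conjugate pairs of random quantum channels*, arXiv:1212.1630.

[6] M. Fukuda and M. M. Wolf, *Simplifying additivity problems using direct sum constructions*, J. Math. Phys., 48 (2007).

[7] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996).

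[8] U. Haagerup and S. Thorbjørnsen, *Random matrices and K-theory for exact C\*-algebras*, Doc. Math., 4 (1999), pp. 341–450.

[9] U. Haagerup and S. Thorbjørnsen, *Random matrices with complex Gaussian entries*, Expo. Math., 21 (2003).

[10] M. B. Hastings, *Superadditivity of communication capacity using entangled inputs*, Nature Phys., 5 (2009), pp. 255–257.

[11] P. Hayden and A. Winter, *Counterexamples to the maximal p-norm multiplicativity conjecture for all p > 1*, Comm. Math. Phys., 284 (2008).

[12] W. Helwig and W. Cui, *Absolutely maximally entangled states: existence and applications*, arXiv:1306.2536.

[13] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[14] N. Johnston and D. W. Kribs, *A family of norms with applications in quantum information theory*, J. Math. Phys., 51 (2010).

[15] D. Leung, B. Lovitz, I. Nechita, and P. Wu, *Counterexamples to additivity of minimum output p-Rényi entropy of quantum channels for all p ≥ 0*, arXiv:2607.15210.

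[16] R. Peng, C. Zhu, B. Gao, X. Wang, and Y.-x. Yuan, *Normalized tensor train decomposition*, arXiv:2511.04369.

[17] G. Pisier, *Random matrices and subexponential operator spaces*, arXiv:1212.2053.

[18] G. Pisier, *Quantum expanders and geometry of operator spaces II*, arXiv:1211.1055.

[19] J. Wang, *Unbounded Holevo additivity gaps in finite dimensions*, arXiv:2609.18222.

[20] G. Zhen and X. Wang, *Strong additivity of minimum output von Neumann entropy for all qubit-input channels*, arXiv:2612.35180.
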